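\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,enumerate,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{Padded SympNets: Sharp bounds on the hidden degrees of freedom needed for universal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the approximation theorem for symplectic networks (SympNets) can be extended by adding hidden pairs, that is, conjugate variables set to zero at the input. The theorem was stated for all symplectic maps on open subsets of $\R^{2d}$, and in this generality it fails. For exact symplectic maps, we prove that $d$ hidden pairs restore it and that fewer do not. To approximate every flow, dissipative or not, together with its derivatives, the least number of hidden pairs is $2d-1$. In contrast, one pair suffices in the uniform norm, and in the H\"older norm $C^\alpha$ the least number is of order $\min\{d,1/(1-\alpha)\}$. This follows from a sequence of sharp thresholds. If only $k<d$ of the hidden pairs may end away from zero, then every flow can be approximated for $\alpha<(2k+1)/(2k+2)$, whereas for larger $\alpha$ even linear damping cannot. The lower bounds hold for every symplectic architecture, at any depth and width.
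\end{abstract}

\end{frontmatter}

\section{Introduction}

A structure-preserving network can only approximate maps that share its structure. A common way to relax this restriction is to append zeros to the input and drop the corresponding outputs \citep{dupont,zhang}. In this work, we ask how much of this padding a symplectic network needs.

We begin with some notation. Identify $\R^{2n}$ with $\C^n$ by $z=p+iq$, and in every dimension write
\[
\theta=\tfrac12\sum_j(p_j\,dq_j-q_j\,dp_j),\qquad \omega=d\theta=\sum_j dp_j\wedge dq_j .
\]
Thus $\omega(u,iu)=|u|^2$.

\begin{definition}
For an open set $U\subset\R^{2d}$ and $r\geq1$, let $\mathcal{SP}^r(U)$ be the set of $F\in C^r(U;\R^{2d})$ with $F^*\omega=\omega$. Such a symplectic map is \textbf{exact} if $\theta-F^*\theta$ is the differential of a function. This is automatic when $U$ is simply connected.
\end{definition}

SympNets were introduced by \citet{jin}, whose Theorems 4 and 5 assert that they are dense in $\mathcal{SP}^r(U)$ for every open $U$. The statement is still used in this form \citep{gong}. Its proof rests on a theorem of \citet{turaev} about symplectic embeddings of a ball. It is therefore valid for Hamiltonian phase flows, which are the intended application; see also \citet{berger} and \citet{tapley}. For general symplectic maps it is easily seen to fail (Example~\ref{ex:cover}), and one would like to know by how much.

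\citet{jin} also propose extending SympNets to dissipative systems. \citet{gong} and \citet{xu} do so for conformally symplectic systems, by inserting scaling layers. \citet{zakwan} obtain universality for arbitrary maps by storing the whole input in one half of the canonical coordinates, so that the data variables are no longer conjugate to each other. Closest to our setting, \citet{feng} approximate symplectic embeddings by shear networks with padded input. To our knowledge, the least number of hidden degrees of freedom has not been determined when the data variables remain canonical. Our results are as follows.
\begin{itemize}
\item To approximate all exact symplectic maps in $C^r$, $d$ hidden pairs are necessary and sufficient. Restricting to injective targets saves at most two pairs.
\item To approximate all flows in $C^r$, $2d-1$ hidden pairs are necessary and sufficient. In particular, doubling the phase space is not enough when $d\geq2$, even for one short step of a gradient flow.
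\item To approximate all flows in $C^\alpha$ with $\alpha<1$, a number of pairs independent of $d$ suffices. We find its order as $\alpha\to1$, and the exact critical exponent when $k$ pairs are discarded.
\end{itemize}

Several ingredients are classical. The counterexamples use the $h$-principle \citep{gromov,em}. The upper bound $d$ is a symplectic version of the doubling used for neural ODEs \citep{zhang}, and the upper bound $2d-1$ comes from the Clebsch representation of a one-form \citep{yoshida}. Correcting a symplectic form by a fast spiral in the normal bundle is Gromov's adaptation of the twist of \citet{nash}; see \citet[\S3.4.2]{gromov} and \citet{buhovsky}. That argument essentially gives the positive result for $k=0$. The negative result in H\"older norms is an application of the weak continuity of Jacobians \citep{brezis}. The main new steps are the obstructions that match $d$ and $2d-1$, and the construction that reaches every exponent below $(2k+1)/(2k+2)$ with a number of pairs independent of $d$ (Lemmas~\ref{lem:chain} and~\ref{lem:renew}).

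Section~\ref{sec:setup} fixes the targets and norms, and Section~\ref{sec:arch} defines padded SympNets. The theorems are stated in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:examples}. After a summary, the appendix gives the proofs.

\section{Problem setup}\label{sec:setup}

Besides symplectic maps, we consider the following targets.

\begin{definition}
A \textbf{flow map} is the time-one map of a smooth, compactly supported, time-dependent vector field on $\R^{2d}$.
\end{definition}

Cutting off the vector field shows that the time-$h$ map of any smooth ODE agrees with a flow map on each compact set where it is defined.

Errors are measured in $C^r$ for integers $r\geq1$, or, for $0\leq\alpha<1$, in the norm
\[
\norm{f}_{C^\alpha(W)}=\sup_{W}|f|+\sup_{x\neq y\in W}\frac{|f(x)-f(y)|}{|x-y|^\alpha}.
\]
For $\alpha=0$ this is equivalent to the uniform norm. A class of networks \textbf{approximates} $F$ in a given norm if, on every compact subset of the domain of $F$, it contains maps arbitrarily close to $F$.

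Smooth means $C^\infty$. A smooth object on a compact set is understood to be defined, with its stated properties, on a neighbourhood of that set. Matrices carry the operator norm.

\section{Architecture}\label{sec:arch}

\subsection{SympNets}

Fix $r\geq1$ and an activation $\sigma$ that is $r$-finite, meaning that $\sigma\in C^r(\R)$ and $0<\int|\sigma^{(r)}|<\infty$. The sigmoid qualifies for all $r$. A gradient module is a map
\[
(p,q)\mapsto\bigl(p,\ q+K^T\mathrm{diag}(a)\,\sigma(Kp+b)\bigr),
\]
or the same map with $p$ and $q$ exchanged. A G-SympNet is a composition of gradient modules. An LA-SympNet alternates affine symplectic maps with modules in which $K=I$ and $b=0$. Below, ``SympNet'' may be read as either type. We use only the following case of the original approximation theorem, to which Turaev's result applies.

\begin{theorem}[\citealp{turaev,jin}]\label{thm:known}
Every compactly supported smooth Hamiltonian diffeomorphism of $\R^{2n}$ is approximated by SympNets in $C^r$.
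\end{theorem}

\subsection{Padded SympNets}

Let $\iota:\C^d\to\C^{d+m}$ be the inclusion $x\mapsto(x,0)$. For $0\leq k\leq m$, let $\pi_k:\C^{d+m}\to\C^{d+m-k}$ delete the last $k$ coordinates.

\begin{definition}
The collection of \textbf{padded SympNets} with $m$ hidden pairs, of which $k$ are discarded, is
\[
\Psi_{m,k}=\{\pi_k\circ\psi\circ\iota\mid\psi\text{ is a SympNet on }\R^{2(d+m)}\}.
\]
We write $\Psi_m=\Psi_{m,m}$.
\end{definition}

An element of $\Psi_m$ is compared with the target $F$. An element of $\Psi_{m,k}$ is compared with $(F,0)$, so the $m-k$ hidden pairs that are kept must return close to zero.

Write $\psi\circ\iota=(G,g)$, where $G\in\Psi_{m,k}$ and $g$ is the discarded output. Then
\begin{equation}\label{eq:defect}
\omega-G^*\omega=g^*\omega,\qquad g:\R^{2d}\to\C^k .
\end{equation}
All our lower bounds remain true if $\psi$ ranges over all $C^1$ symplectic diffeomorphisms of $\R^{2(d+m)}$.

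\section{Theory of padded SympNets}\label{sec:theory}

\subsection{Lifting properties}

Each upper bound is obtained by lifting the target to an embedding and applying the following standard extension argument.

\begin{lemma}\label{lem:lift}
Let $W\subset\R^{2d}$ be a compact domain with smooth boundary, and let $e:W\to\C^{d+m}$ be a smooth embedding. Assume one of the following.
\begin{enumerate}[(a)]
\item There is a smooth path of embeddings $e_t$, $t\in[0,1]$, such that $e_0$ is affine, $e_1=e$, and $e_t^*\theta-\theta$ is exact for all $t$.
\item $W$ is a ball and $e^*\omega=\omega$.
\end{enumerate}
Then $e$ is a limit in $C^r(W)$ of maps $\psi\circ\iota$ with $\psi$ a SympNet.
\end{lemma}

\begin{proof}
(a) The affine symplectic group is connected and acts transitively on the affine embeddings that preserve $\omega$. We may therefore assume $e_0=\iota$. We have
\[
\partial_t(e_t^*\theta)=\omega(\dot e_t,De_t\,\cdot)+d(\theta(\dot e_t)),
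\]
so $\omega(\dot e_t,De_t\,\cdot)=dS_t$ for a smooth family of functions $S_t$. On a tubular neighbourhood of the image of $e_t$, set
\[
H_t(e_t(x)+v)=S_t(x)+\omega(\dot e_t(x),v),\qquad v\perp\operatorname{im}De_t(x),
\]
and cut $H_t$ off away from $e_t(W)$. Then $dH_t=\omega(\dot e_t,\cdot)$ along $e_t(W)$. The vector field defined by $\omega(X_t,\cdot)=dH_t$ satisfies $X_t\circ e_t=\dot e_t$, so its time-one map $\Phi$ satisfies $\Phi\circ\iota=e$ on $W$. Apply Theorem~\ref{thm:known} to $\Phi$.

(b) Let $x_0$ be the centre of $W$. The path
\[
e_t(x)=t\,e(x_0)+t^{-1}\bigl(e(x_0+t(x-x_0))-e(x_0)\bigr)
\]
extends smoothly to $t=0$ and satisfies (a).
\end{proof}

Appending zeros to $e$ preserves both hypotheses. Hence the upper bounds below also hold with more hidden pairs.

\subsection{Approximation properties}

We now state the three main theorems, which are proved in \ref{app:proofs}. The first gives the padding needed to repair the original statement.

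\begin{theorem}[Symplectic maps]\label{thm:symp}
Let $d\geq1$.
\begin{enumerate}[(i)]
\item For every open $U\subset\R^{2d}$, the class $\Psi_d$ approximates every exact $F\in\mathcal{SP}^r(U)$ in $C^r$, and $\Psi_{d+1}$ approximates every $F\in\mathcal{SP}^r(U)$ in $C^r$.
\item There is a smooth exact symplectic map on a neighbourhood of $S^{2d-1}$ that $\Psi_m$ does not approximate in $C^1$ for any $m<d$.
\item If $d\geq4$, there is an injective smooth symplectic map on a simply connected open set that $\Psi_m$ does not approximate in $C^1$ for any $m<d-2$.
\end{enumerate}
\end{theorem}

For a non-symplectic target, the left side of \eqref{eq:defect} has rank at most $2d$ at each point. This suggests that $d$ pairs should again be enough. However, the pointwise solutions of \eqref{eq:defect} must fit together continuously, and this nearly doubles the count.

\begin{theorem}[Flows with derivatives]\label{thm:flow}
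Let $d\geq1$.
\begin{enumerate}[(i)]
\item The class $\Psi_{2d-1}$ approximates every flow map in $C^r$. If $d\geq2$, it approximates every $F\in C^r(U;\R^{2d})$ in $C^r$, for every open $U$.
\item For every closed ball $B\subset\R^{2d}$ there are $f\in C_c^\infty(\R^{2d})$ and $h_0>0$ such that the flow $\phi_h$ of $\dot x=-\nabla f(x)$ satisfies
\[
\max_B\norm{DG-D\phi_h}>h/4
\]
whenever $0<h<h_0$, $m<2d-1$ and $G\in\Psi_m$.
\end{enumerate}
\end{theorem}

The identity map already has error $O(h)$ in (ii). With fewer than $2d-1$ pairs, no network improves on it by more than a constant factor.

Just below $C^1$, the required padding no longer grows with the dimension.

\begin{theorem}[H\"older thresholds]\label{thm:holder}
For $k\geq0$, put
\[
\alpha_k=\frac{2k+1}{2k+2}.
\]
\begin{enumerate}[(i)]
\item If $\alpha<\alpha_k$, then for every $d$ and every flow map $F$, the class $\Psi_{5k+1,k}$ approximates $(F,0)$ in $C^\alpha$.
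\item Let $\alpha>\alpha_k$, $k<d$ and $m\geq k$. Let $F$ be smooth on a closed ball $B$, with $F^*\omega=c\,\omega$ for a constant $c\neq1$. Then no sequence in $\Psi_{m,k}$ that is bounded in $C^\alpha(B)$ converges uniformly to $(F,0)$ on $B$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:count}
Let $m_\alpha(d)$ be the least $m$ for which $\Psi_m$ approximates every flow map in $C^\alpha$. Then $m_\alpha(d)=1$ for $0\leq\alpha<1/2$. For all $0\leq\alpha<1$, we have $m_\alpha(d)\geq1$ and
\[
\min\Bigl\{d,\ \frac1{2(1-\alpha)}-1\Bigr\}\leq m_\alpha(d)\leq\min\Bigl\{2d-1,\ \frac5{2(1-\alpha)}+1\Bigr\}.
\]
\end{corollary}

\begin{proof}
Take a flow map equal to $x/2$ on the unit ball. It is not a uniform limit of volume-preserving diffeomorphisms, so $m_\alpha(d)\geq1$. If $\Psi_m$ approximates it and $m<d$, then Theorem~\ref{thm:holder}(ii) with $k=m$ gives $\alpha\leq\alpha_m$. This proves the lower bound. For the upper bound, use Theorem~\ref{thm:flow}(i), and Theorem~\ref{thm:holder}(i) with $k=\lfloor 1/(2(1-\alpha))\rfloor$. This value of $k$ is zero when $\alpha<1/2$.
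\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[A double cover]\label{ex:cover}
On $\C\setminus\{0\}$, let $F(\rho e^{i\varphi})=2^{-1/2}\rho e^{2i\varphi}$. Since $\theta=\frac12\rho^2d\varphi$, we have $F^*\theta=\theta$. Along the unit circle,
\[
DF=e^{2i\varphi}\circ\mathrm{diag}(2^{-1/2},2^{1/2})\circ e^{-i\varphi}.
\]
This loop is homotopic to $e^{i\varphi}$, which generates $\pi_1(Sp(2,\R))$. The Jacobian of a SympNet extends over the disc, so it cannot be close to this loop. Thus $F$ needs a hidden pair, and one is enough by Theorem~\ref{thm:symp}(i).
\end{example}

\begin{example}[Linear damping]\label{ex:damp}
For $\gamma,h>0$, the flow of
\[
\dot p=-\partial_qH-\gamma p,\qquad \dot q=\partial_pH
\]
satisfies $\phi_h^*\omega=e^{-\gamma h}\omega$. On a ball where $\phi_h$ is defined, Lemma~\ref{lem:lift}(b) applies to $(\phi_h(x),\sqrt{1-e^{-\gamma h}}\,x)$, so $d$ pairs suffice in $C^r$. Fewer do not, because \eqref{eq:defect} would force $(\omega-G^*\omega)^d=0$. Both parts of Theorem~\ref{thm:holder} apply to $\phi_h$. For instance, the critical exponent for the damped double pendulum is $1/2$ if no hidden pair is discarded, and $3/4$ if one is.
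\end{example}

Table~\ref{tab:counts} lists the counts in the three phase spaces used by \citet{jin}.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{l|c|c|c}
\toprule
Targets and norm & Pendulum & Double pendulum & Three-body\\
 & $d=1$ & $d=2$ & $d=6$\\
\midrule
All flows, uniform & 1 & 1 & 1\\
Linearly damped flows, $C^r$ & 1 & 2 & 6\\
Exact symplectic maps, $C^r$ & 1 & 2 & 6\\
All flows, $C^r$ & 1 & 3 & 11\\
\bottomrule
\end{tabular}
\caption{\textbf{Least number of hidden pairs.} Each entry is both necessary and sufficient.}
\label{tab:counts}
\end{table}

\section{Summary}

When derivatives are to be approximated, a SympNet needs $d$ hidden pairs to reach all exact symplectic maps and $2d-1$ to reach all flows. In $C^\alpha$, all flows are reached with a number of pairs of order $\min\{d,1/(1-\alpha)\}$, and the critical exponent for $k<d$ discarded pairs is $(2k+1)/(2k+2)$.

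Some questions remain. We have not treated the endpoints $\alpha=\alpha_k$ or found the optimal constant in Corollary~\ref{cor:count}. If non-exact symplectic maps are included, we only know that the count is $d$ or $d+1$. For injective exact maps it lies between $d-2$ and $d$. Finally, our upper bounds give no estimate of the depth or width of the network.

\appendix
\section{Proofs for the approximation theorems}\label{app:proofs}

We quote four results from symplectic topology, in the forms needed here.

\begin{enumerate}[(T1)]
\item \emph{Relative Moser theorem} \citep{weinstein}. Suppose that two symplectic forms agree at every point of a submanifold $V$. Then one is the pullback of the other by a diffeomorphism $\varphi$ between neighbourhoods of $V$, with $\varphi=\mathrm{id}$ and $D\varphi=I$ on $V$.

\item \emph{Immersions inducing a given form} (\citealp[\S3.4.2(A)]{gromov}; see also \citealp{datta}). Let $V$ be a manifold of dimension less than $2d$ with an exact two-form $\tau$. Let $A:TV\to\C^d$ be fibrewise linear and injective, with $A^*\omega=\tau$. Then $A$ is homotopic, through such maps, to the differential of a smooth immersion $f:V\to\C^d$ with $f^*\omega=\tau$.

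\item \emph{Embeddings of open manifolds} (Gromov; see \citealp[Theorem 12.1.1]{em}). In (T2), let $V$ be an open subset of $\C^j\subset\C^d$ with $j<d$, and let $\tau=\omega$. If $A$ is homotopic to the differential of the inclusion through fibrewise injective linear maps, then $f$ can be chosen to be an embedding.

\item \emph{Holonomic approximation of two-jets} \citep[Theorem 3.1.1]{em}. Let $Z$ be a compact submanifold of positive codimension in an open set $O\subset\R^n$. Let $R$ be a smooth field of symmetric matrices on $O$, and let $\epsilon>0$. Then there are a submanifold $Z'$ isotopic to $Z$ in $O$ and a smooth function $f$ near $Z'$ with $\norm{D^2f-R}<\epsilon$ on $Z'$.
\end{enumerate}

We write $Sp(2n)=Sp(2n,\R)$ and recall that it retracts onto $U(n)$. By the theorems of Bott and Serre, $\pi_{2j-1}(Sp(2n))$ is finite for $n<j$. For $n\geq j$ it is $\Z$, and increasing $n$ induces an isomorphism.

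\subsection{Symplectic maps}

\begin{lemma}\label{lem:obstruction}
Let $F\in\mathcal{SP}^1(U)$, and let $\Sigma\subset U$ be a sphere of dimension $2j-1$, with $j\leq d$. Suppose that $DF|_\Sigma$ is nonzero in $\pi_{2j-1}(Sp(2d))$. If $\Psi_m$ approximates $F$ in $C^1$, then $m\geq j$.
\end{lemma}

\begin{proof}
Let $Y=Sp(2d+2m)/Sp(2m)$ be the space of real-linear maps $\C^d\to\C^{d+m}$ that preserve $\omega$. Take $\psi\circ\iota=(G,g)$ with $DG$ close to $DF$ on $\Sigma$. Deform $(DG,Dg)$ linearly to $(DG,0)$, and then to $(DF,0)$. By \eqref{eq:defect},
\[
(DG,t\,Dg)^*\omega=(1-t^2)G^*\omega+t^2\omega .
\]
Hence $L^*\omega$ is close to $\omega$ for every linear map $L$ in this deformation, however large $Dg$ is.

For skew forms $\tau$ near $\omega$, choose matrices $P(\tau)$ continuously with $P(\tau)^*\tau=\omega$ and $P(\omega)=I$. Replacing $L$ by $LP(L^*\omega)$ gives a homotopy in $Y$ with the same endpoints. The map $(DG,Dg)|_\Sigma$ is null-homotopic in $Y$, since it extends over $\R^{2d}$. So is $(DF,0)|_\Sigma$, therefore.

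By the exact sequence of the fibration, the class of $DF\oplus I$ in $\pi_{2j-1}(Sp(2d+2m))=\Z$ comes from $\pi_{2j-1}(Sp(2m))$. This class is nonzero, so the latter group is infinite and $m\geq j$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:symp}.}
(i) It suffices to work on a compact domain $W\subset U$ with smooth boundary. Choose another such domain $W'\subset U$ with $W$ in its interior. Fix a small $t_0>0$, so that $(\cos t_0)F$ is as close to $F$ as desired.

The continuous form $\theta-F^*\theta$ is closed in the sense of distributions. Let $\eta$ be a mollification of it, and let $\tilde F$ be a mollification of $F$. Then $\eta$ is closed, and it is exact if $F$ is. We can make $\tilde F-F$ arbitrarily small in $C^r(W')$, and both
\[
\beta=\theta-\tilde F^*\theta-\eta\qquad\text{and}\qquad d\beta=\omega-\tilde F^*\omega
\]
arbitrarily small in the uniform norm on $W'$. If $F$ is not exact, we first add a small closed form to $\eta$ so that its periods on $W'$ lie in $2\pi\mathbb{Q}$. Since $H_1(W';\Z)$ is finitely generated, we then have $\eta=\kappa\,d\vartheta$ with $\kappa>0$ and $\vartheta:W'\to\R/2\pi\Z$ smooth.

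For $0\leq u\leq\cot^2t_0$, put $\theta_u=\theta+u\beta$. The forms $d\theta_u$ are close to $\omega$, so $d\theta_u(X_u,\cdot)=-\beta$ defines a uniformly small vector field. Its flow $\varphi_u$ satisfies
\[
\partial_u(\varphi_u^*\theta_u)=d\bigl(\theta_u(X_u)\circ\varphi_u\bigr).
\]
The backward trajectories from $W$ stay inside $W'$. Hence $g_u=\varphi_u^{-1}$ is an embedding of $W$, and $g_u^*\theta-\theta_u$ is exact. For $t_0\leq t\leq\pi/2$, define
\[
e_t=\bigl(\cos t\,\tilde F,\ \ \sin t\;g_{\cot^2t},\ \ \cos t\,\sqrt{2\kappa}\,e^{i\vartheta}\bigr),
\]
omitting the last component if $F$ is exact. The middle component makes $e_t$ an embedding. Up to an exact form,
\[
e_t^*\theta=\cos^2t\,(\tilde F^*\theta+\eta+\beta)+\sin^2t\;\theta=\theta .
\]
The map $e_{\pi/2}$ is linear. Lemma~\ref{lem:lift}(a) thus applies to $e_{t_0}$, whose first component is $C^r$-close to $F$.

(ii) For $d=1$, use Example~\ref{ex:cover}. For $d\geq2$, let $V=S^{2d-1}$ and choose a smooth map $A:V\to U(d)$ that is nonzero in $\pi_{2d-1}$. Apply (T2) to the restriction of $A$ to $TV$, with $\tau=\omega|_V$, to obtain an immersion $f$.

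By Witt's theorem, every injective linear map $T_xV\to\C^d$ that preserves $\omega$ extends to a symplectic matrix. These extensions form a fibre bundle. We can therefore lift the homotopy given by (T2), and obtain a smooth map $A':V\to Sp(2d)$ that is homotopic to $A$ and extends $Df$. Near $V$, set
\[
\tilde F(x+v)=f(x)+A'(x)v,\qquad x\in V,\quad v\perp T_xV .
\]
Then $D\tilde F=A'$, and hence $\tilde F^*\omega=\omega$, at every point of $V$. By (T1) there is a symplectic map $F=\tilde F\circ\varphi$ near $V$ with $F=f$ and $DF=A'$ on $V$. A thin shell around $V$ is simply connected, so $F$ is exact there. Lemma~\ref{lem:obstruction} with $j=d$ proves the claim.

(iii) Let $j$ be the largest odd integer below $d$, so $j\geq\max\{3,d-2\}$. By Bott periodicity, $\pi_{2j-1}(SO(2d))$ is $0$ or $\Z/2$. Let $A:S^{2j-1}\to U(d)$ represent twice a generator. It is then null-homotopic in $SO(2d)$. Extend $A$ radially to $V=\{x\in\C^j:1/2<|x|<2\}$, and repeat the construction in (ii), using (T3). The resulting $F$ is a local diffeomorphism that is injective on $S^{2j-1}$. It is thus injective on a thin tubular neighbourhood of this sphere, which is simply connected. Lemma~\ref{lem:obstruction} gives $m\geq j$. \hfill\qedsymbol

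\subsection{Flows with derivatives}

\noindent\textbf{Proof of Theorem~\ref{thm:flow}.}
(i) Let $F:\R^{2d}\to\R^{2d}$ be smooth, and let $x_1,\dots,x_{2d}$ be the real coordinates. Integrating the last coefficient of $\theta-F^*\theta$ in $x_{2d}$, we obtain smooth functions $S$ and $b_j$ with
\[
\theta-F^*\theta=dS+\sum_{j=1}^{2d-1}b_j\,dx_j .
\]
Hence the map
\[
e=(F,\ b_1+ix_1,\ \dots,\ b_{2d-1}+ix_{2d-1})
\]
satisfies $e^*\omega=\omega$. If $F$ is a flow map, then $e$ is an embedding, and Lemma~\ref{lem:lift}(b) applies on every ball.

A general $C^r$ target can be approximated on a compact set by a smooth map $F$ defined on all of $\R^{2d}$. The corresponding $e$ is an immersion into $\R^{6d-2}$. If $d\geq2$, then $6d-2>4d$, so Whitney's theorem gives embeddings $\tilde e$ arbitrarily $C^\infty$-close to $e$ on any ball. Moser's argument, with the small primitive $\tilde e^*\theta-e^*\theta$, gives an embedding $\varphi$ of a slightly smaller ball that is $C^\infty$-close to the identity and satisfies $(\tilde e\circ\varphi)^*\omega=\omega$. Apply Lemma~\ref{lem:lift}(b) to $\tilde e\circ\varphi$.

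(ii) Let $Z$ be a torus of dimension $2d-2$ embedded in the interior of $B$ (a point if $d=1$), and let $O\subset B$ be a tubular neighbourhood of it. Choose $\xi\in H^2(Z;\Z)=H^2(O;\Z)$ with $\xi^{d-1}\neq0$, where $\xi^0=1$. By cellular approximation, $\xi$ is classified by a map into $\C P^{d-1}$. So there is a smooth complex line subbundle $L\subset O\times\C^d$ with $c_1(L)=\xi$.

Let $R(x)$ equal $-I$ on $L_x$ and $I$ on $L_x^\perp$. This matrix is symmetric, orthogonal and commutes with $i$. Thus $\mathcal{J}=iR$ is a complex structure on $O\times\R^{2d}$. The resulting complex bundle is $\overline L\oplus L^\perp$, with total Chern class
\begin{equation}\label{eq:chern}
(1-\xi)(1+\xi)^{-1}.
\end{equation}
By (T4) and a cut-off, there are $Z'\subset O$ isotopic to $Z$ and $f\in C_c^\infty(\R^{2d})$ with $\norm{D^2f-R}<1/4$ on $Z'$.

We have $D\phi_h=I-hD^2f+O(h^2)$ and $\omega(Ru,\mathcal{J}u)=\omega(u,R\mathcal{J}u)=|u|^2$. For small $h$, it follows that on $Z'$
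\[
(\omega-\phi_h^*\omega)(u,\mathcal{J}u)\geq\bigl(2h-h/2-O(h^2)\bigr)|u|^2\geq h|u|^2 .
\]
Suppose that $G\in\Psi_m$ and $\norm{DG-D\phi_h}\leq h/4$ on $B$. For small $h$, independently of $G$ and $m$,
\[
\norm{G^*\omega-\phi_h^*\omega}\leq\frac h4\bigl(\norm{DG}+\norm{D\phi_h}\bigr)\leq\frac{3h}4 .
\]
By \eqref{eq:defect}, we get $g^*\omega(u,\mathcal{J}u)\geq h|u|^2/4$ on $Z'$.

Consequently, $Dg$ maps $Z'\times\R^{2d}$ isomorphically onto a symplectic subbundle $E\subset Z'\times\C^m$. In particular $m\geq d$, which settles the case $d=1$. The Chern classes of a symplectic bundle can be computed with any tamed complex structure, so $c(E)$ is given by \eqref{eq:chern}. The symplectic complement of $E$ has complex rank $m-d$ and total Chern class
\[
(1+\xi)(1-\xi)^{-1}=1+2\xi+2\xi^2+\cdots .
\]
For $d\geq2$, its component $2\xi^{d-1}$ is nonzero in $H^{2d-2}(Z';\Z)=\Z$. Hence $m-d\geq d-1$. \hfill\qedsymbol

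\subsection{H\"older thresholds}

To prove Theorem~\ref{thm:holder}(i), we start from $(F,0)$ and change the induced form from $F^*\omega$ to $\omega$ by adding one term $da\wedge db$ at a time. The first lemma stores such a term in $k$ pairs that are already in use. It leaves a remainder that can be stored in $k+1$ pairs of very small amplitude.

\begin{lemma}\label{lem:chain}
Let $g:B\to\C^k$ and $a,b:B\to\R$ be smooth on a closed ball $B$. For every $\lambda\geq1$ there are smooth maps $g':B\to\C^k$ and $\nu:B\to\C^{k+1}$ with
\[
g'^*\omega+\nu^*\omega=g^*\omega+da\wedge db,
\]
\[
|\nu|\leq C\lambda^{-\alpha_k},\qquad\norm{D\nu}\leq C\lambda^{1-\alpha_k},
\]
where $C$ is independent of $\lambda$.
\end{lemma}

\begin{proof}
Say that a family of smooth functions $A$, indexed by $\lambda$, has \emph{order} $s$ if $|A|\leq C\lambda^{s-1}$ and $|DA|\leq C\lambda^s$ for some constant $C$.

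We first describe a splitting. Let $A$ have order $s=s_1+s_2$, with constant $C$, and let $w$ be a smooth function independent of $\lambda$. Put
\[
\rho=\sqrt{2(\lambda^{1-s}A+C+1)},\quad
u=\lambda^{s_1-1}\rho\cos(\lambda w),\quad
v=\lambda^{s_2-1}\rho\sin(\lambda w).
\]
The function $\rho$ is bounded above and away from zero, and $|D\rho|=O(\lambda)$. Thus $u$ has order $s_1$ and $v$ has order $s_2$. Moreover,
\begin{equation}\label{eq:split}
du\wedge dv=\lambda^{s-1}\rho\,d\rho\wedge dw=dA\wedge dw .
\end{equation}

Now write $g=(p_j+iq_j)_{j=1}^k$ and $\mu=1/(k+1)$. Start with $A_0=a$, which has order $1$, and $w_0=b$. For $j=1,\dots,k$, suppose that $A_{j-1}$ has order $1-(j-1)\mu$. By \eqref{eq:split},
\[
dA_{j-1}\wedge dw_{j-1}=du_j\wedge dv_j,
\]
with $u_j$ of order $1-j\mu$ and $v_j$ of order $\mu$. Set
\[
p_j'=p_j+u_j,\qquad q_j'=q_j+v_j,\qquad A_j=-u_j,\qquad w_j=q_j .
\]
Expanding $dp_j'\wedge dq_j'$ gives
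\[
dp_j\wedge dq_j+dA_{j-1}\wedge dw_{j-1}=dp_j'\wedge dq_j'+dv_j\wedge dp_j+dA_j\wedge dw_j .
\]
With $g'=(p_j'+iq_j')_{j=1}^k$, summation over $j$ yields
\[
g^*\omega+da\wedge db=g'^*\omega+\sum_{j=1}^kdv_j\wedge dp_j+dA_k\wedge dw_k .
\]
Each of the last $k+1$ terms has the form $dA\wedge dw$, with $A$ of order $\mu$ and $w$ independent of $\lambda$. Split each of them once more, with $s_1=s_2=\mu/2$, and take the resulting functions $u+iv$ as the components of $\nu$. The estimates follow from $\mu/2=1-\alpha_k$.
\end{proof}

The remainder $\nu$ will be placed in normal directions of the current embedding. For an immersion $e:B\to\C^n$, let $N_e$ be the bundle whose fibre at $x$ is the $\omega$-orthogonal complement of $\operatorname{im}De(x)$. In the next lemma, $e^*\omega$ may be degenerate. Ranks are real unless stated otherwise.

\begin{lemma}\label{lem:product}
Let $e:B\to\C^n$ be a smooth embedding of a closed ball, and suppose that $N_e$ contains a symplectic subbundle of rank $2l$. Then there are a ball $\Delta\subset\C^l$ centred at $0$ and an embedding $E:B\times\Delta\to\C^n$ with
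\[
E(x,0)=e(x),\qquad E^*\omega=e^*\omega\oplus\omega .
\]
\end{lemma}

\begin{proof}
Since $B$ is contractible, the subbundle has a symplectic trivialization $\Xi_x:\C^l\to(N_e)_x$. Put $E_0(x,y)=e(x)+\Xi_xy$. If $De\,v+\Xi_xy=0$, then $\Xi_xy$ is $\omega$-orthogonal to $\operatorname{im}\Xi_x$, so $y=0$ and $v=0$. Hence $E_0$ is an embedding near $B\times\{0\}$. It has a smooth left inverse $P$ defined on a neighbourhood of $e(B)$ in $\C^n$.

The closed form $\zeta=E_0^*\omega-(e^*\omega\oplus\omega)$ vanishes at every point of $B\times\{0\}$. So $\omega'=\omega-P^*\zeta$ is closed and agrees with $\omega$ at every point of $e(B)$. It also satisfies $E_0^*\omega'=e^*\omega\oplus\omega$. By (T1), $\omega'=\varphi^*\omega$ for a diffeomorphism $\varphi$ that fixes $e(B)$. Take $E=\varphi\circ E_0$.
\end{proof}

Each step uses up $k+1$ normal pairs, and the number of steps depends on $d$ and $F$. The following lemma recovers these pairs, which keeps the total padding bounded.

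\begin{lemma}\label{lem:renew}
Let $N$ be a symplectic vector bundle of rank $2n$ over a closed ball, and let $Q:N\to\R^s$ be smooth, and linear and surjective on each fibre. If $\ker Q$ contains a symplectic subbundle of rank $2s$, then it contains one of rank $2(n-s)$.
\end{lemma}

\begin{proof}
Trivialize the given subbundle and its symplectic complement. The fibres of $N$ become $\C^s\times\C^{n-s}$, with $Q=0$ on the first factor. Choose a smooth right inverse $R:\R^s\to\C^{n-s}$ of $Q$, and put $Ty=R(\operatorname{Re}y)$ for $y\in\C^s$. Define $T^\dagger$ by $\omega(Ty,z)=\omega(y,T^\dagger z)$, and set
\[
M(y,z)=(-T^\dagger z,\ Ty).
\]
Then $\omega(Mv,v')+\omega(v,Mv')=0$, so $\exp(\epsilon M)$ is symplectic on each fibre. Put $Q_\epsilon=Q\exp(\epsilon M)$, and consider the complex-linear map
\[
\widehat Q:N\to\C^s,\qquad\widehat Q(v)=Q_\epsilon(v)-iQ_\epsilon(iv).
\]
Uniformly over the ball, $Q_\epsilon(y,0)=\epsilon\operatorname{Re}y+O(\epsilon^2|y|)$, and hence $\widehat Q(y,0)=\epsilon y+O(\epsilon^2|y|)$. For small $\epsilon>0$, the map $\widehat Q$ is therefore surjective on every fibre. Its kernel is a complex, hence symplectic, subbundle of rank $2(n-s)$ contained in $\ker Q_\epsilon$. The image of this subbundle under $\exp(\epsilon M)$ is symplectic and lies in $\ker Q$.
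\end{proof}

Let $\tau$ be a symplectic form on a closed ball $B\subset\R^{2d}$. A \emph{realization} of $\tau$ consists of a smooth embedding $e:B\to\C^{d+4k+1}$ and a smooth map $g:B\to\C^k$ such that
\[
e^*\omega+g^*\omega=\tau
\]
and $N_e$ contains a symplectic subbundle of rank $4k$.

\begin{lemma}\label{lem:step}
Let $(e,g)$ be a realization of $\tau$, and let $a,b$ be smooth functions such that $\tau'=\tau+da\wedge db$ is symplectic. For every $\alpha<\alpha_k$ and $\epsilon>0$, there is a realization $(e',g')$ of $\tau'$ with $\norm{e'-e}_{C^\alpha(B)}<\epsilon$.
\end{lemma}

\begin{proof}
Since $\tau$ is symplectic, $N=N_{(e,g)}$ is a symplectic bundle of rank $2(5k+1)$. Let $Q:N\to\C^k=\R^{2k}$ be the projection onto the last $k$ coordinates. Its kernel is $N_e\times\{0\}$, which has rank $2(4k+1)$ because $e$ is an immersion. Thus $Q$ is surjective on each fibre. By Lemma~\ref{lem:renew} with $s=2k$, the bundle $N_e$ contains a symplectic subbundle of rank $2(3k+1)$.

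Take $E$ from Lemma~\ref{lem:product}, with $\Delta\subset\C^{k+1}\times\C^{2k}$, and take $g'$ and $\nu$ from Lemma~\ref{lem:chain}. For large $\lambda$ we can define
\[
e'(x)=E(x,\nu(x),0).
\]
This is an embedding, because $E$ is one, and
\[
e'^*\omega+g'^*\omega=e^*\omega+\nu^*\omega+g'^*\omega=\tau'.
\]
The form $E^*\omega$ is a direct sum, so $DE$ maps the last factor $\C^{2k}$ onto a symplectic subbundle of $N_{e'}$ of rank $4k$. Hence $(e',g')$ is a realization of $\tau'$.

Finally, $E$ does not depend on $\lambda$, so
\[
|e'-e|\leq C\lambda^{-\alpha_k},\qquad\norm{De'-De}\leq C\lambda^{1-\alpha_k}.
\]
Interpolation on the convex set $B$ gives $\norm{e'-e}_{C^\alpha(B)}\leq C'\lambda^{\alpha-\alpha_k}$, which tends to zero.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:holder}.}
(i) It suffices to work on a closed ball $B$. Let $F_t$ be the flow with $F_0=\mathrm{id}$ and $F_1=F$, and put $\beta_t=F_{1-t}^*\theta$. The symplectic forms $d\beta_t$ join $F^*\omega$ to $\omega$. For a fine partition $0=t_0<\dots<t_n=1$, we have
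\[
\beta_{t_{l+1}}-\beta_{t_l}=\sum_{j=1}^{2d}a_{lj}\,dx_j,
\]
where all $a_{lj}$ are as small as we like in $C^1(B)$. Fix a partition so fine that, when the terms $da_{lj}\wedge dx_j$ are added to $F^*\omega$ one at a time in order of $l$, every intermediate form is symplectic on $B$.

The pair $e=(F,0)$, $g=0$ is a realization of $F^*\omega$, since $N_e=\{0\}\times\C^{4k+1}$. Apply Lemma~\ref{lem:step} to each of the $2dn$ terms, with tolerance $\epsilon/(2dn)$. We obtain a realization $(e,g)$ of $\omega$ with $\norm{e-(F,0)}_{C^\alpha(B)}<\epsilon$. The map $(e,g):B\to\C^{d+5k+1}$ is an embedding that preserves $\omega$. By Lemma~\ref{lem:lift}(b), it is a limit of maps $\psi\circ\iota$ in $C^1(B)$, and hence in $C^\alpha(B)$. Discarding the last $k$ coordinates proves (i).

(ii) Put $N=2k+2$. Let $B'$ be the intersection of $B$ with the translate of $\C^{k+1}\subset\C^d$ through its centre. Fix a smooth function $\chi\geq0$, not identically zero, with compact support in the interior of $B'$.

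We recall why Jacobians are weakly continuous in this range \citep[cf.][]{brezis}. For smooth $u,v:B'\to\R^N$, replacing the components one at a time and integrating by parts gives
\[
\Bigl|\int\chi\,(\det Du-\det Dv)\Bigr|\leq C\norm{u-v}_\infty\bigl(\norm{Du}_\infty+\norm{Dv}_\infty\bigr)^{N-1},
\]
with suprema taken over the support of $\chi$. For $u\in C^1$, let $u_t$ be its mollification at a small scale $t$. Then
\[
\norm{u_t-u_{t/2}}_\infty\leq Ct^\alpha\norm{u}_{C^\alpha},\qquad
\norm{Du_t}_\infty\leq Ct^{\alpha-1}\norm{u}_{C^\alpha}.
\]
The exponent $\delta=N\alpha-N+1$ is positive because $\alpha>\alpha_k$. Summing over the scales $2^{-j}t$, we get
\[
\Bigl|\int\chi\,(\det Du-\det Du_t)\Bigr|\leq Ct^\delta\norm{u}_{C^\alpha}^N .
\]
For fixed $t$, the integral of $\chi\det Du_t$ is continuous under uniform convergence of $u$. Hence $u\mapsto\int\chi\det Du$ is continuous under uniform convergence on every $C^\alpha$-bounded set of $C^1$ maps.

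Suppose now that $G_n\in\Psi_{m,k}$ is bounded in $C^\alpha(B)$ and converges uniformly to $(F,0)$. On $B'$, the form $(\omega-G_n^*\omega)^{k+1}$ is a fixed linear combination of Jacobians of $N$-tuples of components of $(x,G_n(x))$. Therefore
\[
\int_{B'}\chi\,(\omega-G_n^*\omega)^{k+1}\longrightarrow(1-c)^{k+1}\int_{B'}\chi\,\omega^{k+1}\neq0 .
\]
By \eqref{eq:defect}, however, $\omega-G_n^*\omega$ is pulled back from $\C^k$, so its $(k+1)$-th power vanishes. This is a contradiction. \hfill\qedsymbol

\end{document}
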